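\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\zerov}{\mathbf{0}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Lp}{\boldsymbol{\Lambda}_p}
\newcommand{\Sx}{\mathbf{S}_{X\!X}}
\newcommand{\SigX}{\boldsymbol{\Sigma}_{X\!X}}
\newcommand{\SigY}{\boldsymbol{\Sigma}_{Y\!Y}}
\newcommand{\SigA}{\boldsymbol{\Sigma}_{A\!A}}
\newcommand{\SigL}{\boldsymbol{\Sigma}_{\tilde A\!\tilde A}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Learning Requirements for Stealth Attacks via Data Processing}
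\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the bound of Sun, Esnaola, Tulino, and Poor on the
ergodic performance of stealth attacks learned from Gaussian training data.
As in the original result, the number of samples exceeds the rank of the
measurement matrix. One application of the data processing inequality replaces
the concentration, extreme eigenvalue, and optimization lemmas of the original
proof, and yields a closed form bound. The digamma constant printed in the
original statement is that of a complex Wishart matrix. For complex Wishart
matrices the statement is proved as printed. For real Wishart matrices the
printed statement is shown to fail when the noise is small, and it is proved
with the real constant, which is the best possible.
\end{abstract}

\noindent\textbf{Index Terms:} stealth attacks, data injection attacks,
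data processing inequality, Wishart matrices

\section{Introduction}

State estimation in a power grid can be misled by an attacker who adds a signal
to the sensor readings \cite{liu}. The stealth attacks of \cite{sun17,sun18}
choose this signal by trading the information left to the operator against
detectability, and to do so they need the covariance matrix of the state. The
price of replacing that matrix by a sample covariance matrix is bounded in
\cite[Theorems 1 and 2]{sun19}. The proof, also presented in
\cite[Section 9.6.2]{chapter}, combines Gaussian concentration, bounds on the
expected extreme singular values of a Gaussian matrix, and a convex program for
the expected eigenvalues of a Wishart matrix. The same expected log-determinant
arises as the capacity of a multiantenna channel, where it is bounded by
triangularization in \cite{foschini,shiu} and by an expansion in principal
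minors in \cite{zhang}. Closest to our argument is the convexity of
$\mathbf{X}\mapsto\log|\Id+\mathbf{K}\mathbf{X}^{-1}|$, which is derived from a
worst additive noise theorem in \cite{diggavi} and from Davis's theorem on
spectral functions in \cite{kim}. Lemma~\ref{lem:dp} below can also be deduced
from that convexity, so we do not claim it as a new matrix inequality.

In this paper, we show that the bound in \cite{sun19} is an instance of the data
processing inequality: sensor noise cannot increase the divergence between the
learned attack and the optimal attack. The only inequality needed for this is
the scalar Jensen inequality, and no eigenvalue of a random matrix is estimated.
The statement in \cite{sun19} requires one correction. Its model is real, whereas
its digamma constant is the one for complex Wishart matrices, and with that
constant the real statement is false (Proposition~\ref{prop:sharp}). We therefore
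prove the real and complex cases together, each with its best constant, whenever
the number of samples exceeds the rank of the measurement matrix.

\section{System Model}

\subsection{State Estimation}

Under attack, the operator observes
\begin{equation}
Y_A^M=\Hm X^N+Z^M+A^M,
\end{equation}
where $\Hm$ is a known $M\times N$ matrix of rank $p\ge1$. The state
$X^N\sim\Nc(\zerov,\SigX)$, the noise $Z^M\sim\Nc(\zerov,\sigma^2\Id_M)$, and the
attack $A^M\sim\Nc(\zerov,\SigA)$ are independent, $\SigX$ is positive definite,
and $\sigma>0$. We set $\beta=1$ if all quantities are real, and $\beta=2$ if
they are complex and the Gaussian vectors are circularly symmetric. The conjugate
transpose is denoted by $\dagger$, and logarithms are natural. Without an attack
the measurements have covariance matrix
$\SigY=\Hm\SigX\Hm^\dagger+\sigma^2\Id_M$. The nonzero eigenvalues of
$\Hm\SigX\Hm^\dagger$ are collected in
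$\Lp=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, and $b_i=\lambda_i/\sigma^2$.

\subsection{Information-Theoretic Attacks}

The Gaussian stealth attack minimizes the cost
\begin{equation}\label{eq:cost}
f(\SigA)=\tfrac12\Big[\tr(\SigY^{-1}\SigA)-\log|\SigA+\sigma^2\Id_M|
+\log|\SigY|\Big].
\end{equation}
Here $\beta f$ is the sum of the mutual information $I(X^N;Y_A^M)$ and the
Kullback-Leibler divergence between the measurements with and without the attack.
The minimizer is $\SigA^\star=\Hm\SigX\Hm^\dagger$ \cite{sun17,sun18}. For
positive definite $d\times d$ matrices $\Pm$ and $\Qm$, averaging the logarithm
of the ratio of the two Gaussian densities gives
\begin{equation}\label{eq:kl}
D\big(\Nc(\zerov,\Pm)\,\|\,\Nc(\zerov,\Qm)\big)
=\tfrac{\beta}{2}\Big[\tr(\Qm^{-1}\Pm)-d+\log|\Qm|-\log|\Pm|\Big].
\end{equation}

\section{Learning Attack Construction}

The attacker sees $K$ independent copies of $X^N$ and forms their centered,
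unbiased sample covariance matrix $\Sx$. As assumed in \cite[Theorem 1]{sun19},
\begin{equation}\label{eq:wishart}
\Sx\sim\tfrac{1}{K-1}W_N(K-1,\SigX),
\end{equation}
that is, $\Sx$ is distributed as the average of $K-1$ independent matrices
$\mathbf{x}\mathbf{x}^\dagger$ with $\mathbf{x}\sim\Nc(\zerov,\SigX)$. The learned
attack has covariance matrix $\SigL=\Hm\Sx\Hm^\dagger$, and its ergodic
performance is $\EE[f(\SigL)]$. We assume that $K-1\ge p$. This is implicit in
\cite{sun19}, since the digamma terms there are otherwise undefined.

\section{Upper Bound for Ergodic Attack Performance}

Two short lemmas precede the bound. The first removes the noise and the
correlation from the problem, and the second evaluates the term that remains.

\subsection{Auxiliary Results}

We recall the data processing inequality \cite{cover} together with its proof.
Let a channel with positive transition density $k(y|u)$ map positive input
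densities $g,h$ with $D(g\|h)<\infty$ to output densities $\bar g,\bar h$.
Jensen's inequality for $t\log t$, applied to $t=g(u)/h(u)$ under the density
$k(y|u)h(u)/\bar h(y)$, gives
\[
\bar g(y)\log\frac{\bar g(y)}{\bar h(y)}
\le\int k(y|u)\,g(u)\log\frac{g(u)}{h(u)}\,du .
\]
Integration over $y$ yields $D(\bar g\|\bar h)\le D(g\|h)$.

\begin{lemma}\label{lem:dp}
Let $\Wm$ be a random positive definite $p\times p$ matrix such that
$\EE[\Wm]=\Id_p$ and $\log|\Wm|$ is integrable. Then, for every fixed $M\times p$
matrix $\Cm$ and every $\sigma>0$,
\begin{equation}
\EE\log|\Cm\Wm\Cm^\dagger+\sigma^2\Id_M|
\ \ge\ \log|\Cm\Cm^\dagger+\sigma^2\Id_M|+\EE\log|\Wm| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Pm=\Cm\Wm\Cm^\dagger+\sigma^2\Id_M$ and
$\Qm=\Cm\Cm^\dagger+\sigma^2\Id_M$. For each value of $\Wm$, the channel
$u\mapsto\Cm u+Z^M$ maps $\Nc(\zerov,\Wm)$ to $\Nc(\zerov,\Pm)$ and
$\Nc(\zerov,\Id_p)$ to $\Nc(\zerov,\Qm)$. Data processing and (\ref{eq:kl}) give
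\begin{equation}
\big(\tr(\Qm^{-1}\Pm)-M\big)+\log|\Qm|-\log|\Pm|
\ \le\ \big(\tr\Wm-p\big)-\log|\Wm| .
\end{equation}
The two terms in parentheses have mean zero, because $\EE[\Pm]=\Qm$ and
$\EE[\Wm]=\Id_p$. Taking expectations proves the lemma.
\end{proof}

The next lemma is the classical computation of Bartlett \cite{bartlett} and,
in the complex case, Goodman \cite{goodman}. Its complex case is quoted in
\cite{sun19} from \cite[Theorem 2.11]{tulino}. We include the proof because the
value depends on $\beta$.

\begin{lemma}\label{lem:logdet}
Let $\Wm\sim\frac1{K-1}W_p(K-1,\Id_p)$ with $K-1\ge p$, and let $\psi$ be the
digamma function. Then $\Wm$ is almost surely positive definite and
$\EE\log|\Wm|=c_\beta$, where
\begin{equation}\label{eq:c}
c_1=\sum_{i=0}^{p-1}\psi\Big(\frac{K-1-i}{2}\Big)-p\log\frac{K-1}{2},
\qquad
c_2=\sum_{i=0}^{p-1}\psi(K-1-i)-p\log(K-1).
\end{equation}
\end{lemma}

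\begin{proof}
Write $\Wm=\Gm^\dagger\Gm/(K-1)$, where $\Gm$ is a $(K-1)\times p$ standard
Gaussian matrix. By Gram-Schmidt, $|\Gm^\dagger\Gm|=\prod_{i=1}^p d_i^2$, where
$d_i$ is the distance from column $i$ to the span of the earlier columns. Given
those columns, $d_i$ is the length of a standard Gaussian vector of dimension
$K-i$, so that $\beta d_i^2\sim\chi^2_{\beta(K-i)}$. The result follows from
$\EE\log\chi_m^2=\psi(m/2)+\log2$.
\end{proof}

\subsection{Main Result}

The bound in \cite{sun19} is expressed through the minimizer
$(\lambda_1^\star,\dots,\lambda_p^\star)$ of $\sum_{i=1}^p\log(b_i+1/x_i)$ over
the positive vectors that satisfy
\begin{equation}\label{eq:feasible}
\sum_{i=1}^p x_i=p,\qquad
\Big(1-\sqrt{\tfrac{p}{K-1}}\Big)^2\le x_i\le
\Big(1+\sqrt{\tfrac{p}{K-1}}\Big)^2+\tfrac1{K-1}.
\end{equation}
Theorem 1 of \cite{sun19} is inequality (\ref{eq:original}) below with the
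constant $c_2$. We obtain it from the stronger inequality (\ref{eq:closed}),
which involves no optimization.

\begin{theorem}\label{thm:main}
Let $\SigL=\Hm\Sx\Hm^\dagger$, where $\Sx$ has the real $(\beta=1)$ or complex
$(\beta=2)$ Wishart distribution in (\ref{eq:wishart}) and $K-1\ge p$. Then
\begin{align}
\EE\log|\SigL+\sigma^2\Id_M|
&\ge c_\beta+\sum_{i=1}^p\log\Big(\frac{\lambda_i}{\sigma^2}+1\Big)
   +2M\log\sigma \label{eq:closed}\\
&\ge c_\beta+\sum_{i=1}^p\log\Big(\frac{\lambda_i}{\sigma^2}
   +\frac1{\lambda_i^\star}\Big)+2M\log\sigma. \label{eq:original}
\end{align}
\end{theorem}

\begin{proof}
The singular value decomposition gives $\Hm\SigX^{1/2}=\Cm\Vm^\dagger$ with
$\Vm^\dagger\Vm=\Id_p$ and $\Cm^\dagger\Cm=\Lp$. The matrix
$\Wm=\Vm^\dagger\SigX^{-1/2}\Sx\SigX^{-1/2}\Vm$ is distributed as
$\frac1{K-1}W_p(K-1,\Id_p)$, has mean $\Id_p$, and satisfies
$\SigL=\Cm\Wm\Cm^\dagger$. Hence
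\begin{align}
\EE\log|\SigL+\sigma^2\Id_M|
&\ge\EE\log|\Wm|+\log|\Cm\Cm^\dagger+\sigma^2\Id_M| \label{eq:s1}\\
&=c_\beta+\sum_{i=1}^p\log(b_i+1)+2M\log\sigma, \label{eq:s2}
\end{align}
where (\ref{eq:s1}) is Lemma~\ref{lem:dp} and (\ref{eq:s2}) follows from
Lemma~\ref{lem:logdet}. This is (\ref{eq:closed}). Inequality
(\ref{eq:original}) holds because $x_1=\dots=x_p=1$ satisfies
(\ref{eq:feasible}).
\end{proof}

The bound on the attack performance follows. With the constant $c_2$, inequality
(\ref{eq:perf2}) is Theorem 2 of \cite{sun19}.

\begin{theorem}\label{thm:perf}
Under the assumptions of Theorem~\ref{thm:main},
\begin{align}
\EE[f(\SigL)]&\le f(\SigA^\star)-\tfrac12c_\beta \label{eq:perf1}\\
&\le\frac12\bigg(\tr(\SigY^{-1}\SigA^\star)+\log|\SigY|-2M\log\sigma-c_\beta
-\sum_{i=1}^p\log\Big(\frac{\lambda_i}{\sigma^2}+\frac1{\lambda_i^\star}\Big)
\bigg). \label{eq:perf2}
\end{align}
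\end{theorem}

\begin{proof}
Take expectations in (\ref{eq:cost}), use $\EE[\SigL]=\SigA^\star$, and apply
Theorem~\ref{thm:main}. The right side of (\ref{eq:closed}) equals
$c_\beta+\log|\SigA^\star+\sigma^2\Id_M|$.
\end{proof}

\subsection{Optimality of the Constant}

The proof of the bound is complete. It remains to show that the use of $c_1$ in
the real case is forced, and is not a loss due to the method.

\begin{proposition}\label{prop:sharp}
Fix $\Hm$, $\SigX$, and $K\ge p+1$. The gaps in (\ref{eq:closed}) and
(\ref{eq:original}) tend to zero as $\sigma\to0$, so $c_\beta$ cannot be replaced
by a larger number independent of $\sigma$. Moreover $c_1<c_2$. Consequently, for
the real Wishart distribution in (\ref{eq:wishart}), inequalities
(\ref{eq:original}) and (\ref{eq:perf2}) with the constant $c_2$ are false for all
sufficiently small $\sigma$.
\end{proposition}

\begin{proof}
By the identity $|\Id+\mathbf{A}\mathbf{B}|=|\Id+\mathbf{B}\mathbf{A}|$, the gap in
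(\ref{eq:closed}) is
\[
\EE\log|\Lp^{1/2}\Wm\Lp^{1/2}+\sigma^2\Id_p|-\log|\Lp+\sigma^2\Id_p|-c_\beta ,
\]
which tends to $\EE\log|\Wm|-c_\beta=0$ by monotone convergence. The gap in
(\ref{eq:original}) is at most $\sum_i\log(1+1/b_i)$, which also tends to zero.
Finally, $\psi$ is strictly increasing on $(0,\infty)$, so the duplication formula
$\psi(m)=\log2+\frac12\psi(\frac m2)+\frac12\psi(\frac{m+1}2)$ gives
\begin{equation}\label{eq:dup}
\psi\big(\tfrac m2\big)+\log2<\psi(m)<\psi\big(\tfrac{m+1}2\big)+\log2 ,
\qquad m>0.
\end{equation}
The left inequality yields $c_1<c_2$.
\end{proof}

\begin{remark}
The estimator displayed in \cite[Eq.~(10)]{sun19} divides a sum of $K$ uncentered
real outer products by $K-1$. It has $K$ degrees of freedom, so it does not satisfy
the hypothesis (\ref{eq:wishart}). For that estimator, (\ref{eq:closed}) and
(\ref{eq:original}) do hold with $c_2$, as the triangularization of
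\cite{foschini,shiu} shows. Now $\Gm$ has $K$ rows, and
$r_i=d_i^2/(K-1)\sim\chi^2_{K-i+1}/(K-1)$. Let $\mathbf{g}_i$ and $\mathbf{e}_i$ be
the columns of $\Gm$ and $\Id_p$. Then $\sigma^{-2M}|\SigL+\sigma^2\Id_M|$ is the
Gram determinant of the vectors $(\mathbf{e}_i,\sqrt{b_i/(K-1)}\,\mathbf{g}_i)$.
The squared distance from the $i$-th of them to the span of the earlier ones is at
least $1+b_ir_i$, and $1+b_ir_i\ge(1+b_i)r_i^{t_i}$ with $t_i=b_i/(1+b_i)$ by
concavity of the logarithm. By (\ref{eq:dup}), $\EE\log r_i$ exceeds
$\psi(K-i)-\log(K-1)$. This number is negative, so $t_i\,\EE\log r_i$ exceeds it
as well. Summing over $i$ proves the claim.
\end{remark}

\section{Numerical Results}

A real scalar system illustrates Proposition~\ref{prop:sharp} without simulation.
Let $M=N=1$, $\Hm=\SigX=1$, and $K=3$. Then $\lambda_1^\star=1$ and $\Sx$ is
exponential with mean one. Integration by parts gives
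\begin{equation}\label{eq:exact}
\EE\log(\Sx+\sigma^2)=\log\sigma^2+e^{\sigma^2}\int_{\sigma^2}^\infty
\frac{e^{-t}}{t}\,dt ,
\end{equation}
while $c_1=-\gamma$ and $c_2=1-\gamma-\log2$, where $\gamma$ is Euler's constant.
Table~\ref{tab:scalar} compares (\ref{eq:exact}) with the right side of
(\ref{eq:original}). The expression with the constant printed in \cite{sun19}
exceeds the exact value already at 10~dB.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
SNR $=-10\log_{10}\sigma^2$ & Exact value & With $c_1$ & With $c_2$\\
\hline
0 dB  & $\phantom{-}0.596$ & $\phantom{-}0.116$ & $\phantom{-}0.423$\\
10 dB & $-0.288$ & $-0.482$ & $-0.175$\\
20 dB & $-0.527$ & $-0.567$ & $-0.260$\\
\hline
\end{tabular}
\caption{The expected log-determinant in the real scalar example, and the right
side of (\ref{eq:original}) with each of the two constants.}
\label{tab:scalar}
\end{table}

\end{document}
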